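# Ekeland's variational principle for weak τ-functions without lower semicontinuity of the distance: a trichotomy and an undecidable case

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weak τ-function is a generalized distance which need not be lower semicontinuous. We ask for which such distances on a complete metric space $X$ Ekeland's principle holds when semicontinuity is assumed of the objective alone. If the Ekeland point must lie in a prescribed lower sector, a simple condition on sequences is necessary and sufficient. The mere existence of an Ekeland point, that is, Caristi's theorem, behaves very differently. It holds for all weak τ-functions exactly when the nonisolated points of $X$ form a compact set. Otherwise, for separable $X$, lower semicontinuous functions and Borel families of distances, it is a complete coanalytic property if the perfect kernel of $X$ is compact, and a complete $\mathbf\Pi^1_3$ property if not. On the real line there is an explicit Borel weak τ-function for which it holds if and only if every real is constructible.

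*Keywords:* Ekeland's variational principle; Caristi's theorem; Weak τ-functions; $K$-lower semicontinuity from above; Projective sets

## 1. Introduction

The variational principle of Ekeland [4] (the EVP) and the fixed point theorem of Caristi [2] remain true for many perturbations other than the metric. Examples are the $w$-distances of Kada et al. [10], the τ-distances of Suzuki [15] and the τ-functions of Lin and Du [13]. Each of these notions includes a lower semicontinuity axiom, which for τ-functions is called (τ2).

Khanh and Quy [12] work with weak τ-functions, for which this axiom is deleted. In its place they impose a joint condition on the distance and the objective. Whenever they assume semicontinuity of the objective alone, as in their Proposition 2.3 and Theorem 3.4, they assume (τ2) again. This suggests the following question.

*For which weak τ-functions does the EVP hold with no joint condition at all?*

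Earlier converses to the EVP suggest that the answer should be a completeness condition on sequences. This is so for metrics (Weston [17], Sullivan [14]), for semimetrics (Suzuki [16]) and for premetrics on first countable spaces (Ivanov et al. [8]). In those settings the distance either defines the convergence or is continuous in one variable.

For weak τ-functions the expected answer is correct if the Ekeland point has to lie in a prescribed sector (Theorem 3.1). Our main result, Theorem 3.4, shows that it is wrong for the existence of an Ekeland point. If the perfect kernel of the space is not compact, every $\mathbf\Pi^1_3$ statement can be expressed as the validity of the EVP for a Borel weak τ-function which is even a metric. The construction treats continuous real functions and Pareto minima of set-valued mappings simultaneously.

On the real line it follows that no criterion of the usual kind exists, and that a single instance of the question is independent of ZFC. We know of no earlier result of this type. The logical strength of the classical EVP, which is a different matter, was studied by Fernández-Duque et al. [6].

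The remainder of this section contains the preliminaries. Section 2 gives a method of constructing weak τ-functions. The main results are proved in Section 3. In Section 4 we deduce the trichotomy, the nonexistence of sequential criteria and the independence result.

Throughout, $(X,d)$ is a nonempty complete metric space, and topological terms refer to $d$ unless stated otherwise. We write $X'$ for the set of nonisolated points. The *perfect kernel* $P$ of $X$ is its largest subset without isolated points. Both sets are closed, and the empty set counts as compact.

**Definition 1.1** ([12]). A function $p:X\times X\to[0,\infty)$ is a *weak τ-function* if

(τ1) $p(x,x'')\le p(x,x')+p(x',x'')$ for all $x,x',x''$;

(τ3) $\sup_{m>n}p(x_n,x_m)\to0$ and $p(x_n,x_n')\to0$ imply $d(x_n,x_n')\to0$;

(τ4) $p(x,x')=p(x,x'')=0$ implies $x'=x''$.

The deleted axiom (τ2) requires every $p(x,\cdot)$ to be lower semicontinuous (lsc).

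Let $Y$ be a locally convex space ordered by a closed convex cone $K$, and let $k_0\in K\setminus(-K)$. Fix $y^*\in Y^*$ which is nonnegative on $K$ and has $y^*(k_0)=1$. We call $F:X\to2^Y$ *admissible* if its graph $\operatorname{gr}F$ is nonempty and the following hold.

- $F$ is quasibounded from below: $F(X)\subseteq M+K$ for a bounded set $M$. In particular $\mu_F:=\inf y^*(F(X))$ is finite.
- $F$ is $K$-lower semicontinuous from above ($K$-lsca, see [3, 12]) at every $x\in X$: if $x_n\to x$ and $y_n\in F(x_n)$ is $K$-decreasing, then some $y\in F(x)$ satisfies $y\le_Ky_n$ for all $n$.

On $\operatorname{gr}F$ we use the transitive relation
$$(x',y')\le_{k_0}(x,y)\iff y'+p(x,x')k_0\le_K y .$$
The *sector* $S(a)$ of $a\in\operatorname{gr}F$ is the set of all $b\in\operatorname{gr}F$ with $b\le_{k_0}a$. A pair $(\bar x,\bar y)\in\operatorname{gr}F$ is an *Ekeland point* if all elements of its sector have first coordinate $\bar x$.

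The joint condition of [12] is that $F$ be *$(k_0,K)$-lsca*: every $\le_{k_0}$-decreasing sequence $(x_n,y_n)$ in $\operatorname{gr}F$ with $x_n\to x$ has a lower bound $(x,y)\in\operatorname{gr}F$.

A proper lsc function $f:X\to\mathbb R\cup\{+\infty\}$ bounded from below is regarded as an admissible mapping, with $K=\mathbb R_+$, $k_0=1$ and empty values outside $\operatorname{dom}f$. Its Ekeland points are the $\bar x\in\operatorname{dom}f$ such that
$$f(x)+p(\bar x,x)>f(\bar x)\quad\text{for all }x\ne\bar x .$$

**Definition 1.2.** A weak τ-function has the property

- $(E_K)$ if every admissible mapping, for any $Y,K,k_0$, has an Ekeland point;
- $(E)$ if every proper lsc function bounded from below has an Ekeland point;
- $(E_c)$ if every bounded continuous real function has an Ekeland point.

Clearly $(E_K)\Rightarrow(E)\Rightarrow(E_c)$. None of these properties changes when $p$ is multiplied by a positive constant. Property $(E)$ is equivalent to Caristi's theorem for $p$: for $f$ as in $(E)$, every self-map $G$ of $\operatorname{dom}f$ with $f(Gx)+p(x,Gx)\le f(x)$ has a fixed point.

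We use the principle of Brezis and Browder [1] in the form given in [7, Theorem 3.2].

**Lemma 1.1.** *Let $\preceq$ be a transitive relation on a set $W$ in which every decreasing sequence has a lower bound. Let $\varphi:W\to\mathbb R$ be increasing and bounded from below. If some element of $W$ is $\preceq w$, then there is $\bar w\preceq w$ such that $\varphi(w')=\varphi(\bar w)$ for all $w'\preceq\bar w$.*

The next facts are standard; compare [12, Lemma 1.1 and Theorem 3.1].

**Lemma 1.2.** *Let $p$ be a weak τ-function and $F$ be admissible.*

(i) *If $(x_n,y_n)$ is $\le_{k_0}$-decreasing, then $\sum p(x_n,x_{n+1})<\infty$ and $(x_n)$ converges.*

(ii) *If $F$ has no Ekeland point, then for each $(x,y)\in\operatorname{gr}F$ there is $(x',y')\in\operatorname{gr}F$ with $x'\in X'$, $y'\le_Ky$ and $y^*(y')<y^*(y)$.*

(iii) *If $S(a)\neq\emptyset$ and every decreasing sequence in $S(a)$ has a lower bound, then $S(a)$ contains an Ekeland point.*

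**Proof.** (i) The sum is at most $y^*(y_1)-\mu_F$. Hence $\sup_{m>n}p(x_n,x_m)\to0$. By (τ3), $d(x_n,x_{m(n)})\to0$ for every choice of $m(n)>n$, so $(x_n)$ is Cauchy.

(ii) Take a decreasing sequence starting at $(x_1,y_1)=(x,y)$ with $x_{n+1}\ne x_n$ for all $n$. The limit $x'$ of $(x_n)$ is not isolated, and some $y'\in F(x')$ lies below all $y_n$. If $p(x_1,x_2)=p(x_2,x_3)=0$, then (τ1) and (τ4) would give $x_2=x_3$. Thus $y^*(y')\le y^*(y_3)<y^*(y)$.

(iii) Apply Lemma 1.1 to $S(a)\cup\{a\}$ and $\varphi(x,y)=y^*(y)$. We get $b=(x,y)\in S(a)$ such that $p(x,x')=0$ for all $(x',y')\in S(b)$. If $S(b)$ is empty, $b$ is an Ekeland point. Otherwise, by (τ4), all elements of $S(b)$ have the same first coordinate, so each of them is an Ekeland point. □

For descriptive set theory we refer to Kechris [11]. Put $\Delta=\{0,1\}^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$. A set $A\subseteq\Delta$ is $\mathbf\Pi^1_3$ if and only if there is a Borel set $B\subseteq\Delta^4$ such that
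$$\alpha\notin A\iff\exists z\ \forall v\ \exists u\quad(\alpha,z,v,u)\in B. \tag{1.1}$$
The complements of such sets are called $\mathbf\Sigma^1_3$. Some $\mathbf\Pi^1_3$ subsets of $\Delta$ are not $\mathbf\Sigma^1_3$ [11, Section 37]. A family $(p_\alpha)_{\alpha\in\Delta}$ is *Borel* if $p_\alpha(x,x')$ is a Borel function of $(\alpha,x,x')$.

## 2. Weak τ-Functions Generated by Systems of Rays

We begin with an example of what can happen without (τ2).

**Example 2.1.** Let $X=[0,\infty)$, $f(x)=e^{-x}$ and
$$p(x,x')=\begin{cases}|e^{-x}-e^{-x'}|&\text{if }\lfloor x\rfloor=\lfloor x'\rfloor,\\ 1&\text{otherwise.}\end{cases}$$
Then $p$ is a metric. Every $p$-Cauchy sequence lies eventually in one interval $[k,k+1)$ and converges for $d$. It follows that $p$ is a weak τ-function. The sector of $x$ is $[x,\lfloor x\rfloor+1)$, so $f$ has no Ekeland point.

On the subspace $[0,1]$ the point $1$ is an Ekeland point, but it does not belong to the sector of $0$.

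In this example a descent passes to a $d$-limit without paying the $p$-distance to it. The following construction lets us prescribe where such passages are possible.

**Definition 2.1.** Let $Z\subseteq X$ be nonempty, closed and separable. A *ray* is a convergent sequence $(r_n)_{n\ge1}$ of distinct points of $Z$, and its limit is its *end*. A *ray system* on $Z$ consists of the following data.

- A family of pairwise disjoint rays. The points of $Z$ lying on none of them are called *centres*.
- A rule which *attaches* some of the rays to centres, each ray to at most one centre.
- A positive weight for each *edge*. The edges are the pairs $\{r_n,r_{n+1}\}$, and the pairs $\{c,r_1\}$ for which the ray $(r_n)$ is attached to $c$.

We require that

(R) for each centre $c$ and each neighbourhood $U$ of $c$ there is $\eta>0$ such that every ray attached to $c$ by an edge of weight less than $\eta$ lies in $U$.

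Fix a Borel map $\pi:X\to Z$ with $d(x,\pi x)\le2d(x,Z)$. For $x\notin Z$ one may take the first suitable term of a dense sequence in $Z$. Join each $x\notin Z$ to $\pi x$ by an edge of weight $d(x,\pi x)$.

We obtain a weighted graph on $X$ without cycles. Each of its components contains at most one centre. Note that the end of a ray need not belong to the component containing the ray. The *metric generated by the system* is
$$p(x,x')=\min\{1,\ \text{total weight of the path from }x\text{ to }x'\},$$
with $p(x,x')=1$ for points in different components.

**Proposition 2.1.** *Let $p$ be generated by a ray system.*

(i) *If $p(x,x_n)\to0$, then $d(x,x_n)\to0$.*

(ii) *A $p$-Cauchy sequence which is not $p$-convergent lies eventually in one component, and $d$-converges to the end of a ray of that component.*

(iii) *$p$ is a weak τ-function.*

**Proof.** Each point outside $Z$ lies on exactly one edge. In particular, paths between points of $Z$ stay in $Z$.

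(i) If $x\notin Z$, then $x$ is $p$-isolated and the claim is clear. Let $x\in Z$. Then $d(x_n,\pi x_n)\to0$ and $p(x,\pi x_n)\to0$, so we may assume that $x_n\in Z$.

If $x$ lies on a ray, it has at most two neighbours in $Z$, and $x_n=x$ eventually. Suppose that $x$ is a centre. For large $n$, either $x_n=x$, or $x_n$ lies on a ray attached to $x$ with weight at most $p(x,x_n)$. Now apply (R).

(ii) The sequence has no $p$-convergent subsequence, so no point occurs in it infinitely often. Therefore
$$\min\{1,d(x_n,\pi x_n)\}\le\sup_{m>n}p(x_n,x_m)\to0 .$$
Replacing $x_n$ by $\pi x_n$, we may again assume that $x_n\in Z$. Being $p$-Cauchy, the sequence lies eventually in one component.

Suppose that each ray contains only finitely many terms. Then this component has a centre $c$. For every large $n$, the path from $x_n$ to some later term passes through $c$. So $p(c,x_n)\to0$, a contradiction.

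Hence some ray contains infinitely many terms. It has positive $p$-distance from the rest of $Z$, so it contains all but finitely many terms. As no point occurs infinitely often, the sequence $d$-converges to the end of this ray.

(iii) Since $p$ is a metric, (τ1) and (τ4) hold. Under the hypothesis of (τ3), the sequence $x_1,x_1',x_2,x_2',\dots$ is $p$-Cauchy. By (i) and (ii) it is $d$-convergent, whence $d(x_n,x_n')\to0$. □

For an admissible $F$, call $(x,y)\in\operatorname{gr}F$ *low* if $y^*(y)<\mu_F+1$. Low pairs exist. If $(x,y)$ is low, so is every $(x',y')\in\operatorname{gr}F$ with $y'\le_Ky$.

**Proposition 2.2.** *Let $p$ be generated by a ray system on $Z$.*

(i) *Let $F$ be admissible and have no Ekeland point, and let $(x,y)$ be low. Then the component of $x$ contains a ray whose end $x'$ admits $y'\in F(x')$ with $y'\le_Ky$ and $y^*(y')<y^*(y)$.*

(ii) *If some bounded continuous $f:Z\to\mathbb R$ has no Ekeland point for the restriction of $p$ to $Z$, then $p$ fails $(E_c)$.*

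**Proof.** (i) The sector $S(x,y)$ contains $(x,y)$. By Lemma 1.2(iii) it contains a decreasing sequence $(x_n,y_n)$ with no lower bound. Since $(x,y)$ is low, $p(x,x_n)<1$, so all $x_n$ lie in the component of $x$.

By Lemma 1.2(i), $(x_n)$ is $p$-Cauchy and $d$-converges to a point $x'$. Choose $y'\in F(x')$ below all $y_n$. Then
$$y'+p(x_n,x_m)k_0\le_Ky_n\qquad(m>n).$$
If $(x_n)$ were $p$-convergent, its $p$-limit would be $x'$ by Proposition 2.1(i). Letting $m\to\infty$ would then show that $(x',y')$ is a lower bound. So $(x_n)$ is not $p$-convergent, and $x'$ is the end of a ray of the component by Proposition 2.1(ii). Finally, $(x_n)$ is not constant, so $y^*(y')<y^*(y)$.

(ii) The function $g(x)=f(\pi x)+p(x,\pi x)$ is bounded, equals $f$ on $Z$, and is continuous at each point of $Z$. Hence its upper semicontinuous envelope $\bar g$ equals $f$ on $Z$.

Let $h=f$ on $Z$ and $h=\sup g$ elsewhere. Then $h$ is lsc and $\bar g\le h$. By Hahn's insertion theorem (see [5, Problem 1.7.15]), there is a continuous $\tilde f$ with $\bar g\le\tilde f\le h$.

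This function is bounded and extends $f$, so it has no Ekeland point in $Z$. For $x\notin Z$ we have $\tilde f(\pi x)+p(x,\pi x)\le\tilde f(x)$, so $x$ is not an Ekeland point either. □

**Remark 2.1.** Suppose that the rays are fixed and the attachments depend on $\alpha\in\Delta$. For $x\in Z$, let $o_\alpha(x)$ be the centre of its component, or the first point of its ray if there is no centre. Let $h_\alpha(x)$ be the weight of the path from $x$ to $o_\alpha(x)$.

The path distance between distinct $x,x'\in Z$ is $|h_\alpha(x)-h_\alpha(x')|$ if they lie on one ray. Otherwise it is $h_\alpha(x)+h_\alpha(x')$ if $o_\alpha(x)=o_\alpha(x')$, and $+\infty$ if not. So $(p_\alpha)$ is a Borel family provided that $o$, $h$ and the relation of lying on one ray are Borel.

## 3. Ekeland's Variational Principle without (τ2)

We first settle the form of the principle in which the sector is prescribed.

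**Theorem 3.1** (Ekeland points in a given sector). *For a weak τ-function $p$ the following are equivalent.*

(i) *$p$ satisfies the condition*

(τ2′) *if the points $x_n$ are distinct, $x_n\to x$ and $\sum p(x_n,x_{n+1})<\infty$, then $p(x_n,x)\to0$.*

(ii) *Every admissible mapping is $(k_0,K)$-lsca.*

(iii) *Every nonempty sector of an admissible mapping contains an Ekeland point.*

(iv) *Every nonempty sector of a proper lsc function bounded from below contains an Ekeland point.*

**Proof.** (i)⇒(ii). Let $(x_n,y_n)$ be decreasing with $x_n\to x$, and take $y\in F(x)$ below all $y_n$. Then $y+p(x_n,x_m)k_0\le_Ky_n$ for $m>n$. As $K$ is closed, it suffices to prove that
$$p(x_n,x)\le\sup_{m>n}p(x_n,x_m).$$
This is clear if $x_m=x$ infinitely often. Otherwise there is a subsequence $(x_{m_i})$ of distinct points. Lemma 1.2(i) and (τ2′) give $p(x_{m_i},x)\to0$, and the inequality follows from (τ1).

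(ii)⇒(iii) follows from Lemma 1.2(i) and (iii), and (iii)⇒(iv) is trivial.

(iv)⇒(i). Let $(x_n)$ be as in (τ2′). After discarding finitely many terms, $x_n\ne x$ for all $n$. Put $f(x_n)=\sum_{i\ge n}p(x_i,x_{i+1})$, $f(x)=0$, and $f=+\infty$ elsewhere. Then $f$ is lsc, and $x_{n+1}$ is in the sector of $x_n$. So only $x$ can be an Ekeland point. By (iv) it lies in the sector of every $x_n$, that is, $p(x_n,x)\le f(x_n)\to0$. □

**Remark 3.1.** On complete spaces, (τ2′) is thus the exact replacement for (τ2) in Theorem 3.4 of [12]. It is strictly weaker than (τ2). To see this, take on $\mathbb R$ the metric equal to $1$ when $x-x'$ is a nonzero rational and to $2$ when $x-x'$ is irrational.

Both halves of the proof adapt known ideas. Suzuki [15] already requires semicontinuity only along special sequences, and test functions on a Cauchy sequence go back to [14, 17].

We turn to the existence of Ekeland points. On some spaces it needs no substitute for (τ2).

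**Theorem 3.2** (Compact derived set). *If $X'$ is compact, then every weak τ-function on $X$ has $(E_K)$.*

**Proof.** Suppose that an admissible $F$ has no Ekeland point. By Lemma 1.2(ii), the set $W=\operatorname{gr}F\cap(X'\times Y)$ is nonempty. Order it by comparing second coordinates in $\le_K$.

A decreasing sequence in $W$ has a subsequence whose first coordinates converge in $X'$. Since $F$ is $K$-lsca, the sequence has a lower bound in $W$. Lemma 1.1 now gives an element of $W$ below which $y^*$ cannot be decreased. This contradicts Lemma 1.2(ii). □

**Definition 3.1.** A set $A\subseteq\Delta$ is *realized on $X$* if there is a Borel family $(p_\alpha)$ of weak τ-functions on $X$, all of them metrics, such that $p_\alpha$ has $(E_K)$ for $\alpha\in A$ and fails $(E_c)$ for $\alpha\notin A$.

**Theorem 3.3** (Noncompact derived set). *If $X'$ is not compact, then every coanalytic set $A\subseteq\Delta$ is realized on $X$. In particular, some weak τ-function on $X$ fails $(E_c)$.*

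**Proof.** We use the tree representation of coanalytic sets [11, Sections 25 and 32]. There are trees $\mathcal T(\alpha)\subseteq\mathbb N^{<\mathbb N}$, depending continuously on $\alpha$, such that $\alpha\in A$ if and only if $\mathcal T(\alpha)$ has no infinite branch.

The complete set $X'$ is not totally bounded. So for some $\varepsilon>0$ it contains points $c_s$, $s\in\mathbb N^{<\mathbb N}$, at mutual distances at least $3\varepsilon$. Choose a ray $(r_n(s))$ with end $c_s$ in the punctured $\varepsilon$-ball about $c_s$. Let $Z_s$ consist of this ray and its end. The union $Z$ of the sets $Z_s$ is closed, and each $Z_s$ is open in $Z$.

Write $|s|$ for the length of $s$, and $si$ for its extension by $i\in\mathbb N$. Give the edge $\{r_n(s),r_{n+1}(s)\}$ the weight $2^{-|s|-n-1}$. If $si\in\mathcal T(\alpha)$, attach the ray $(r_n(si))$ to $c_s$ with weight $2^{-|s|-2}$. Condition (R) holds because all attachments at one centre have the same weight. By Remark 2.1 the generated metrics $p_\alpha$ form a Borel family.

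Suppose that an admissible $F$ has no Ekeland point for $p_\alpha$. Proposition 2.2(i) gives a low pair over some $c_s$. Applied to that pair, it gives a low pair over some $c_{si}$ with $si\in\mathcal T(\alpha)$. Continuing, we obtain an infinite branch. Hence $\alpha\notin A$.

Conversely, let $\mathcal T(\alpha)$ have an infinite branch. For $s$ on this branch put
$$f(c_s)=2^{-|s|},\qquad f(r_n(s))=2^{-|s|}(1+2^{-n}),$$
and put $f=3$ on all other $Z_s$. This function is bounded and continuous on $Z$.

For $s$ on the branch, each point of $Z_s$ has an edge along which $f$ drops by exactly the weight of the edge. The sector of every other point contains $c_\emptyset$. So $f$ has no Ekeland point, and Proposition 2.2(ii) applies. The last assertion is the case $A=\emptyset$. □

The next theorem is the main result. Its proof represents the three quantifiers in (1.1) by three features of a descent. The descent chooses $z$. It is then forced to accumulate at a whole Cantor set of points, indexed by $v$. From such a point it can proceed to the next stage only by exhibiting a suitable $u$.

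A continuous function cannot confine its small values to a single $z$. For this reason we add moves which correct $z$ one digit at a time, at the price of being tested again.

**Theorem 3.4** (Noncompact perfect kernel). *If the perfect kernel of $X$ is not compact, then every $\mathbf\Pi^1_3$ set $A\subseteq\Delta$ is realized on $X$.*

**Proof.** Let $B$ be as in (1.1). We use the following notation in $\Delta$.

- $\mathbf 0$ is the zero sequence, and juxtaposition denotes concatenation.
- $v|m$ is the string of the first $m$ digits of $v$.
- $z^{(m)}$ is obtained from $z$ by changing the $m$-th digit.
- $\langle v,u\rangle$ is obtained by interlacing $v$ and $u$.

List all finite binary strings as $s_0,s_1,\dots$ in order of nondecreasing length, and put $q_j=s_j\mathbf 0$. Note that $|s_j|\le j$.

*Step 1 (the set $Z$).* For integers $k\ge1$, $j\ge0$, $n\ge1$ and $z,v,w\in\Delta$, define points of $\Delta^3\times\mathbb R$ by
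$$\begin{aligned}
N(z,k,j)&=\big(z,\ q_j,\ \mathbf 0,\ 8^{-k}(1+2^{-j})\big),\\
R_n(z,k,j,w)&=\big(z,\ q_j,\ 0^{j+n}w,\ 8^{-k}(1+2^{-j}+2^{-j-n})\big),\\
T(z,k,v)&=\big(z,\ v,\ \mathbf 0,\ 8^{-k}\big).
\end{aligned}$$
We call the points $N$ *nodes*, the points $T$ *tests*, the number $k$ the *stage*, and the last coordinate the *height*. The height determines the type of a point and its integer indices. The other coordinates then determine the remaining parameters.

Let $Z_k$ be the set of points of stage $k$. The points of one type with fixed integer indices form a compact set. As $n\to\infty$, the points $R_n(z,k,j,w)$ tend to $N(z,k,j)$ uniformly in $z,w$. As $j\to\infty$, the points with index $j$ approach the set of tests of stage $k$ uniformly. Hence $Z_k$ is compact. It has only countably many heights, so it is zero-dimensional and embeds in $\Delta$. The union $Z=\bigcup_kZ_k$ is the topological sum of the $Z_k$.

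The perfect kernel $P$ is not totally bounded. So for some $\varepsilon>0$ it contains infinitely many points at mutual distances at least $3\varepsilon$. As $P$ is complete and has no isolated points, the $\varepsilon$-ball about each of them contains a copy of $\Delta$. Placing the sets $Z_k$ in different balls, we identify $Z$ with a closed subset of $X$.

*Step 2 (the ray system).* The rays are $R(z,k,j,w)=(R_n(z,k,j,w))_{n\ge1}$. Such a ray has end $N(z,k,j)$, and the centres are the nodes and the tests. The weight of an edge within a ray is the difference of the heights. Given $\alpha\in\Delta$, we make three kinds of attachments.

(a) To $N(z,k,j)$ attach $R(z,k,j+1,\mathbf 0)$, with weight $8^{-k}2^{-j-2}$.

(b) To $T(z,k,v)$ attach, for each $m\ge1$, the ray $R(z^{(m)},k,j,1v)$ where $s_j=v|m$, with weight $8^{-k}2^{-m}$.

(c) To $T(z,k,v)$ attach, for each $u$ with $(\alpha,z,v,u)\in B$, the ray $R(z,k+1,0,\langle v,u\rangle)$, with weight $8^{-k}/2$.

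Rays used in (c) have third parameter $0$, while those used in (a) and (b) do not. Rays used in (a) and (b) differ in the first digit of $w$. In each case the parameters of the ray determine the centre. So no ray is attached twice.

At a fixed centre, arbitrarily small weights occur only in (b), as $m\to\infty$. Then $z^{(m)}\to z$, $q_j\to v$ and $j\to\infty$. So the whole ray tends to $T(z,k,v)$, and (R) holds.

Let $p_\alpha$ be the generated metric. It is a weak τ-function by Proposition 2.1. For fixed type and integer indices, the parameters of a point depend on it continuously, and $\alpha$ enters only through the Borel set $B$. By Remark 2.1 the family $(p_\alpha)$ is Borel.

*Step 3 (if $\alpha\notin A$, then $(E_c)$ fails).* Choose $\bar z$ such that for every $v$ there is $u$ with $(\alpha,\bar z,v,u)\in B$. For a point $x\in Z_k$ with first coordinate $z$, put
$$f(x)=\operatorname{height}(x)+3\cdot8^{-k}\sum_{i\ge1}2^{-i}|z_i-\bar z_i| .$$
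This function is bounded and continuous on $Z$. We check that each point of $Z$ has an edge along which $f$ drops by at least the weight of that edge.

- At a point of a ray, take the edge to the next point.
- At $N(z,k,j)$, take the edge (a). The drop is $8^{-k}(2^{-j}-2^{-j-1}-2^{-j-2})=8^{-k}2^{-j-2}$.
- At $T(z,k,v)$ with $z\ne\bar z$, choose $m$ with $z_m\ne\bar z_m$ and take the corresponding edge (b). Since $j\ge m$, the drop is
$$8^{-k}\big(3\cdot2^{-m}-\tfrac32\,2^{-j}\big)\ge8^{-k}2^{-m}.$$
- At $T(\bar z,k,v)$, an edge (c) exists. The drop along it is $8^{-k}-\tfrac52\,8^{-k-1}>8^{-k}/2$.

So $f$ has no Ekeland point on $Z$. By Proposition 2.2(ii), $p_\alpha$ fails $(E_c)$.

*Step 4 (if $\alpha\in A$, then $(E_K)$ holds).* Say that $v$ *refutes* $z$ if there is no $u$ with $(\alpha,z,v,u)\in B$. By (1.1), every $z$ is refuted by some $v$.

Suppose that an admissible $F$ has no Ekeland point for $p_\alpha$. All ends of rays are nodes, so Proposition 2.2(i) gives a low pair over a node. Fix the stage $k$ of this node. Let $W$ be the set of all low pairs $(x,y)$ such that $x$ is a node of stage $k$. Proposition 2.2(i) yields two facts.

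(N) If $(N(z,k,j),y)\in W$, then $(N(z,k,j+1),y')\in W$ for some $y'\le_Ky$.

(T) If $(T(z,k,v),y)$ is low and $v$ refutes $z$, then there is $(x',y')\in W$ with $y'\le_Ky$ and $y^*(y')<y^*(y)$.

Indeed, the component of a node contains just one ray, namely the one in (a). The component of the test in (T) contains only rays from (b), and their ends have stage $k$.

We now construct successive finite *runs* in $W$. Run $n$ starts at a pair $(N(z^n,k,j_n),y_n)\in W$, which is arbitrary for $n=1$. Choose $L_n>\max\{n,|s_{j_n}|\}$. Apply (N) repeatedly until all nodes $N(z^n,k,j)$ with $|s_j|=L_n$ have been visited. Let $y_n'$ be the last value obtained. Start run $n+1$ at a pair in $W$ whose value $y_{n+1}$ satisfies $y_{n+1}\le_Ky_n'$ and
$$y^*(y_{n+1})\le\inf\{y^*(y):(x,y)\in W,\ y\le_Ky_n'\}+\frac1n. \tag{3.1}$$
The values met in all the runs, taken in order, form a $K$-decreasing sequence.

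By compactness of $\Delta$, a subsequence of $(z^n)$ converges to some $z$. Choose $v$ refuting $z$. From run $n$ select the pair whose node has $s_j=v|L_n$. Along the subsequence, the selected nodes converge to $T(z,k,v)$.

Since $F$ is $K$-lsca, there is $\bar y\in F(T(z,k,v))$ below all the values selected along this subsequence. Hence $\bar y$ is below all $y_n$ and $y_n'$. In particular $(T(z,k,v),\bar y)$ is low.

By (T) there is $(x',y')\in W$ with $y'\le_K\bar y$ and $y^*(y')<y^*(\bar y)$. This pair belongs to the set in (3.1) for every $n$. Therefore
$$y^*(\bar y)\le y^*(y_{n+1})\le y^*(y')+\frac1n\qquad\text{for all }n,$$
a contradiction. □

## 4. Some Consequences for Real-Valued Functions

The preceding theorems are sharp. They determine the complexity of Caristi's theorem on every separable complete space.

**Corollary 4.1** (Trichotomy). *Let $X$ be separable. Consider the sets*
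$$\{\alpha\in\Delta:\ p_\alpha\text{ has }(E)\},$$
*where $(p_\alpha)$ ranges over the Borel families of weak τ-functions on $X$.*

(i) *If $X'$ is compact, the only such set is $\Delta$.*

(ii) *If $X'$ is not compact but the perfect kernel $P$ is compact, these sets are exactly the coanalytic sets.*

(iii) *If $P$ is not compact, these sets are exactly the $\mathbf\Pi^1_3$ sets.*

**Proof.** By Theorems 3.2–3.4, only the upper bounds in (ii) and (iii) remain to be proved.

(ii) Let $f$ be proper, lsc and bounded from below, with no Ekeland point. By Lemma 1.2(ii), $f$ does not attain its infimum. As $P$ is compact, there is a real $r$ with $\inf_Xf<r<\inf_Pf$. The closed set $C=\{f\le r\}$ misses $P$ and contains the sectors of its points. We may therefore replace $f$ by $+\infty$ outside $C$, and add a constant to make it nonnegative.

The set $X\setminus P$ is countable by the Cantor–Bendixson theorem. Thus $p_\alpha$ fails $(E)$ if and only if there is $\varphi\in[0,\infty]^{X\setminus P}$ such that

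- $\operatorname{dom}\varphi$ is nonempty and has positive distance from $P$;
- $\varphi$ is lsc at each point of $X\setminus P$;
- for each $x\in\operatorname{dom}\varphi$ there is $x'\in X\setminus P$ with $x'\ne x$ and $\varphi(x')+p_\alpha(x,x')\le\varphi(x)$.

For sufficiency, note that the extension of $\varphi$ by $+\infty$ is lsc on $X$. The three conditions involve only countable quantifiers, so they are Borel in $(\alpha,\varphi)$. Hence the set of $\alpha$ for which $(E)$ fails is analytic.

(iii) Let $(U_i)$ be a countable base of $X$. The nonnegative lsc functions are precisely the functions
$$f_t(x)=\sup\{t_i:x\in U_i\},\qquad t\in[0,\infty]^{\mathbb N},$$
and $f_t(x)$ is Borel in $(t,x)$. Property $(E)$ says that for every $t$ and $x_0$ with $f_t(x_0)<\infty$ there is $\bar x\in\operatorname{dom}f_t$ such that, for every $x\neq\bar x$,
$$f_t(x)+p_\alpha(\bar x,x)>f_t(\bar x).$$
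This has the form $\forall\exists\forall$ with a Borel matrix, so it defines a $\mathbf\Pi^1_3$ set. □

**Example 4.1.** The three cases occur, respectively, for $[0,1]$, for the closed set $\{k+2^{-n}:k,n\ge0\text{ integers}\}\cup\{0\}$, and for every nonzero separable Banach space.

The converses to the EVP in [14, 17] rest on the fact that a failure is caused by a single sequence. For weak τ-functions even countable closed sets do not suffice.

**Corollary 4.2.** *For separable $X$ the following are equivalent.*

(i) *The perfect kernel of $X$ is compact.*

(ii) *A weak τ-function on $X$ has $(E)$ whenever its restrictions to all nonempty countable closed sets have $(E)$.*

**Proof.** Under (i), a failure of $(E)$ already occurs on the countable closed set $C$ constructed in the proof of Corollary 4.1(ii).

If (i) fails, take the metric $p$ of Theorem 3.4 with $B=\Delta^4$. It fails $(E)$ by Step 3. Suppose that it also fails $(E)$ on a countable closed set, and extend a counterexample $f$ to $X$ by $+\infty$.

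Proposition 2.2(i) gives $z,k,j_0$ such that the values $f(N(z,k,j))$, $j\ge j_0$, are finite and decreasing. Every test $T(z,k,v)$, $v\in\Delta$, is a cluster point of these nodes. By lower semicontinuity all these tests lie in $\operatorname{dom}f$. So $\operatorname{dom}f$ is uncountable, a contradiction. □

We can now make precise the claim that there is no criterion of the usual kind. For $\xi,\eta,\zeta\in X^{\mathbb N}$, let $p[\xi,\eta,\zeta]$ be the countable array of the values of $p$ at all pairs of terms of these sequences. By a *sequential condition* on $p$ we mean a statement
$$\exists\xi\ \forall\eta\ \exists\zeta\qquad\big(\xi,\eta,\zeta,p[\xi,\eta,\zeta]\big)\in D,$$
where $D$ is a fixed Borel set. Any of the quantifiers may be vacuous.

Examples are (τ2), (τ2′), the axioms of a $w$-distance, and the requirement that every sequence with $\sum p(x_n,x_{n+1})<\infty$ have a convergent subsequence. The last is the type of condition which characterizes Caristi's theorem in [8, 16].

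**Corollary 4.3.** *Let $X$ be separable with noncompact perfect kernel. None of $(E_c)$, $(E)$, $(E_K)$ is equivalent to a sequential condition, or to a countable conjunction or disjunction of sequential conditions. This remains true within the class of Borel weak τ-functions which are metrics.*

**Proof.** Along a Borel family, any such condition or combination defines a $\mathbf\Sigma^1_3$ set of parameters. Apply Theorem 3.4 to a $\mathbf\Pi^1_3$ set which is not $\mathbf\Sigma^1_3$. □

Finally we consider a single distance. Let $L$ denote Gödel's constructible universe.

**Corollary 4.4.** *There is an explicitly defined Borel metric $p$ on the real line for which the following is provable in ZFC: $p$ is a weak τ-function, and each of $(E_c)$, $(E)$, $(E_K)$ holds for $p$ if and only if every real belongs to $L$.*

*Consequently, if ZFC is consistent, it neither proves nor refutes that every bounded continuous $f:\mathbb R\to\mathbb R$ has a point $\bar x$ with*
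$$f(x)+p(\bar x,x)>f(\bar x)\quad\text{for all }x\ne\bar x .$$

**Proof.** The set $\Delta\cap L$ has a $\Sigma^1_2$ definition without parameters [9, Chapter 25]. Thus there is an arithmetically defined set $B_0\subseteq\Delta^3$ such that, provably in ZFC,
$$z\notin L\iff\forall v\ \exists u\quad(z,v,u)\in B_0 .$$
Carry out the construction of Theorem 3.4 with $B=\Delta\times B_0$. The resulting metric $p$ does not depend on $\alpha$.

No arbitrary choices are needed. The points of $Z_k$ are separated by an explicit sequence of clopen sets, obtained by prescribing a digit of one of the first three coordinates or by cutting at a gap between heights. Their indicator functions embed $Z_k$ in $\Delta$, and ternary expansion embeds $\Delta$ in $[2k,2k+1]$. For $\pi x$ take the smallest of the points of $Z$ nearest to $x$.

If some $z\in\Delta$ is not constructible, Step 3 shows that $(E_c)$ fails. Otherwise Step 4 shows that $(E_K)$ holds. The statement that all reals are constructible is true in $L$, and it is false after adjoining a Cohen real [9, Chapters 13 and 14]. □
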